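# Using Missing Types at Several Time Points to Sharpen Bounds on Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel surveys of HIV often record why a test result is missing. Jiang and Ding (2018) bounded the prevalence at a time point by assuming that infection is absorbing and that one type of nonresponse is independent of the outcome at that time point. When the second assumption is made at several time points, as in their application, their bounds need not be sharp. With three time points, their interval can be arbitrarily close to $[0,1]$ although the prevalence is point identified. We derive the sharp bounds and all testable conditions when the assumption is made at any number $T$ of time points, allowing for deaths. Their theorem is the case $T=1$. For $T=3$ we list the terms of the bounds explicitly. A simple recursion is sharp for $T=2$. It is also sharp for every $T$ if no unit's status is undetermined at more than two of the time points, or if no unit changes missing type while its status is undetermined. For panels without deaths that have one additional visit before and one after the $T$ time points, every term of our general formula is needed, and the lower bound on the last prevalence has $2^{(1+o(1))T^2}$ terms. We also give confidence sets with finite-sample coverage for independent and identically distributed units.

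## 1. An introduction to missing types in panel surveys

When outcomes may be missing not at random, the data determine only an interval for a population mean, and this interval is often wide (Manski, 2003). Panel surveys of HIV offer two ways to narrow it. First, infection is absorbing, so a test at one visit can reveal a missing status at another. Arpino, De Cao and Peracchi (2014) used this fact in a survey in rural Malawi. Second, interviewers record the reason for each missing result. Refusal may depend on HIV status, whereas the loss of a sample plausibly does not. Jiang and Ding (2018) formalized the latter as a *partial missing at random* assumption, and their Theorem 2 combines both sources of information.

That theorem is sharp when partial missing at random is assumed only at the time point of interest. The Malawi analysis, however, invokes the assumption in each of 2004, 2006 and 2008. The assumption for 2004 restricts how many untested people were already infected. The survivors among them are still infected in 2006, even if no test ever reveals who they are. Bounds computed one year at a time lose this information.

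We find the sharp bounds when the assumption holds at $T$ time points (Theorem 1). They are a maximum and a minimum over a finite set of weights, which we characterize by a condition on partial sums. The characterization gives a recursion that is sharp for short gaps and for persistent missing types (Theorem 2), and explicit bounds for three time points (Theorem 3). For panels without deaths and with an extra visit at each end, it also gives the smallest possible number of terms in a sharp formula (Theorem 4). One conclusion changes qualitatively: later time points can raise the lower bound, which cannot happen when $T=1$.

Our starting point is convex duality, a standard tool in partial identification (Balke and Pearl, 1997; Beresteanu, Molchanov and Molinari, 2011). General algorithms can derive symbolic bounds for a fixed small model (Sachs et al., 2023) or numerical bounds for a given data set (Duarte et al., 2024). Our contribution is the structure of the solution for this model and all $T$. In categorical instrumental variable models, Song et al. (2024) obtained nonredundant systems of inequalities, and Boushehrian et al. (2026) showed that sharp bounds need exponentially many terms. Theorem 4 is a result of the same kind.

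Other related work treats different information. Harel and Schafer (2009) studied partial ignorability in likelihood inference, Rubinstein et al. (2024) allowed the missing type to be unobserved, and Tabri (2026) bounded joint probabilities from incomplete records and known marginals. We know of no bounds for the present model narrower than those of Jiang and Ding (2018). All proofs are in the supplementary material that follows Section 6.

## 2. Partial missing at random at a single time point

### 2.1. Notation and assumptions

A panel has finitely many visits. At time $s$, let $S_s$ indicate survival and $Y_s$ indicate infection, with the convention $Y_s=0$ after death. The prevalence is $\pi_s=\mathrm{pr}(Y_s=1\mid S_s=1)$. Following Jiang and Ding (2018), we set $R_s=1$ if the outcome is observed, $R_s=0$ if it is missing for a reason unrelated to it, $R_s=-1$ if it is missing for any other reason, and $R_s=*$ if the unit is dead.

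We label by $1,\ldots,T$, in chronological order, the time points at which partial missing at random is assumed. There may be other visits before, between or after them. We use the test results from those visits but assume nothing about their missing data mechanism.

**Assumption 1.** $\mathrm{pr}(Y_s=1\mid R_s=0,S_s=1)=\pi_s$ for $s=1,\ldots,T$.

**Assumption 2.** $Y_s\le Y_t$ for all visits $s<t$ with $S_t=1$.

Divide the survivors into two groups, with $G_s=0$ if $R_s=0$ and $G_s=1$ if $R_s=\pm1$. Put $G_s=*$ for the dead. Throughout, $p_{sg}=\mathrm{pr}(G_s=g)>0$ for $s=1,\ldots,T$ and $g=0,1$. Assumption 1 holds with prevalences $\pi=(\pi_1,\ldots,\pi_T)$ if and only if
$$
E\{Y_s1(G_s=g)\}=p_{sg}\pi_s\qquad(s=1,\ldots,T;\ g=0,1).\tag{2.1}
$$

A unit's *record* $O$ consists of its missing data indicators and observed outcomes at all visits. We exclude records with a positive test followed by a negative one, since they refute Assumption 2. A *completion* is a joint distribution of the record and the outcomes that reproduces the observed distribution and satisfies Assumption 2. The *identified set* consists of the vectors $\pi$ for which some completion satisfies (2.1). The observed distribution is *compatible* if this set is nonempty.

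Let $\underline Y_s$ indicate that the unit is alive at $s$ and has a positive test at or before $s$. Let $\overline Y_s$ indicate that it is alive at $s$ and has no negative test at or after $s$. The unit's *gap* is the set of $s\in\{1,\ldots,T\}$ with $\underline Y_s<\overline Y_s$. It is either empty or a run $\{i,\ldots,j\}$ of time points at which the unit is alive and untested.

Let $\mathcal Y(O)$ be the set of trajectories $y=(y_1,\ldots,y_T)$ allowed by the record. They have $y_s=\underline Y_s$ outside the gap, and $y_s=1(s\ge k)$ inside it for some $k\in\{i,\ldots,j+1\}$. Every choice of conditional distributions on the sets $\mathcal Y(O)$ arises from a completion.

### 2.2. Existing bounds

In this notation, Theorem 2 of Jiang and Ding (2018) gives $L_t\le\pi_t\le U_t$, where
$$
L_t=\max_{g=0,1}E(\underline Y_t\mid G_t=g),\qquad U_t=\min_{g=0,1}E(\overline Y_t\mid G_t=g).\tag{2.2}
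$$
The next example shows how much these bounds can lose when $T>1$. In records, we write $+$ and $-$ for test results, $\mathsf m$ ("moved") for $R_s=0$, and $\mathsf r$ ("refused") for $R_s=-1$.

**Example 1.** Let $T=3$, with no deaths, and let $0<\varepsilon<1$. Give probability $\varepsilon/2$ to each of $(+,+,+)$ and $(-,-,-)$, and probability $(1-\varepsilon)/2$ to each of $(\mathsf m,\mathsf m,\mathsf m)$ and $(\mathsf m,\mathsf r,\mathsf m)$. Both assumptions hold if half of the units with each untested record are always infected and the rest never are. We have
$$
[L_2,U_2]=\left[\frac{\varepsilon}{1+\varepsilon},\ \frac1{1+\varepsilon}\right].
$$
However, (2.2) gives $\pi_1=\pi_3=1/2$, and therefore $\pi_2=1/2$.

Here the ordering $\pi_1\le\pi_2\le\pi_3$ suffices. In general it does not, as Section 5 shows, and with deaths it need not hold.

## 3. Partial missing at random at multiple time points

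### 3.1. Improving the bounds with any number of time points

A *weight* is a vector $w=(w_{sg})\in\mathbb R^{2T}$, and $e_{sg}$ denotes a coordinate vector. With the convention $w_{s*}=0$, define
$$
\mu_s(w)=p_{s0}w_{s0}+p_{s1}w_{s1},\qquad
H(w)=E\Big\{\max_{y\in\mathcal Y(O)}\sum_{s=1}^Tw_{s,G_s}y_s\Big\}.
$$
Both are determined by the observed distribution. We call the inner sum the *score* of $y$. By (2.1),
$$
\sum_{s=1}^T\mu_s(w)\pi_s=E\Big(\sum_{s=1}^Tw_{s,G_s}Y_s\Big)\le H(w).\tag{3.1}
$$
For weights in the space
$$
V_t=\{w:\mu_s(w)=0\text{ for all }s\ne t\},
$$
this inequality involves $\pi_t$ alone. We now describe which weights are needed.

A *path* is a sequence $(i,g_i),(i+1,g_{i+1}),\ldots,(j,g_j)$ with $1\le i\le j\le T$ and each $g_s\in\{0,1\}$. It is an *excursion* of $w$ if
$$
\sum_{s=i}^kw_{sg_s}\ge0\quad(i\le k<j),\qquad \sum_{s=i}^jw_{sg_s}=0.
$$
Equivalently, for a unit whose groups follow this path during its gap, the score is maximized both by infection at the start of the gap and by no infection within it. The excursions with one point are the zero entries of $w$.

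A nonzero weight $w$ in a linear space $V$ is *rigid in $V$* if every $u\in V$ that sums to zero along all excursions of $w$ is a multiple of $w$. Let $\mathcal W_t$ be the set of weights that are rigid in $V_t$ and satisfy $\max_{s,g}|w_{sg}|=1$.

**Theorem 1.** *For each $t\in\{1,\ldots,T\}$, the set $\mathcal W_t$ is finite and depends on the observed distribution only through $\mathrm{pr}(R_s=0\mid S_s=1)$, $s\ne t$. Under Assumptions 1 and 2, the sharp bounds on $\pi_t$ are*
$$
\underline\pi_t=\max_{w\in\mathcal W_t:\ \mu_t(w)<0}\frac{H(w)}{\mu_t(w)},\qquad
\overline\pi_t=\min_{w\in\mathcal W_t:\ \mu_t(w)>0}\frac{H(w)}{\mu_t(w)},\tag{3.2}
$$
*and every value in $[\underline\pi_t,\overline\pi_t]$ is attained. They satisfy*
$$
[\underline\pi_t,\overline\pi_t]\subseteq[L_t,U_t],\qquad \underline\pi_1=L_1,\qquad\overline\pi_T=U_T.
$$
*The identified set of the vector $\pi$ is the polytope defined by (3.1) for the weights that are rigid in $\mathbb R^{2T}$.*

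The weights $\pm e_{t0}$ and $\pm e_{t1}$ are always rigid, and they give the four terms in (2.2). When $T=1$ there are no others, so we recover Theorem 2 of Jiang and Ding (2018). The last statement also yields sharp bounds on a change in prevalence, $\pi_t-\pi_s$.

### 3.2. A recursion for short gaps or persistent missing types

For $s<t$ and nonempty $A,B\subseteq\{0,1\}$, write $p_s(A)=\mathrm{pr}(G_s\in A)$ and
$$
\begin{aligned}
D_{st}(A,B)={}&\mathrm{pr}(\overline Y_s=1,\ G_s\in A,\ G_t\notin B)\\
&-\mathrm{pr}\{\underline Y_t=1,\ G_t\in B,\ (G_s\notin A\text{ or }\overline Y_s=0)\}.
\end{aligned}
$$
The event $G_t\notin B$ includes death. The first term is the largest infected mass that can leave when we pass from the groups $A$ at time $s$ to the groups $B$ at time $t$. The second is the infected mass known to enter. Thus
$$
p_s(A)\pi_s-p_t(B)\pi_t\le D_{st}(A,B).\tag{3.3}
$$
Starting from $L_1^*=L_1$ and $U_T^*=U_T$, define
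$$
\begin{aligned}
L_t^*&=\max\Big\{L_t,\ \max_{s<t,\,A,\,B}\frac{p_s(A)L_s^*-D_{st}(A,B)}{p_t(B)}\Big\},\\
U_s^*&=\min\Big\{U_s,\ \min_{t>s,\,A,\,B}\frac{p_t(B)U_t^*+D_{st}(A,B)}{p_s(A)}\Big\}.
\end{aligned}
$$

**Theorem 2.** *Under Assumptions 1 and 2, $L_t\le L_t^*\le\pi_t\le U_t^*\le U_t$ for all $t$. Suppose in addition that one of the following holds:*

*(a) with probability one, the gap has at most two time points;*

*(b) with probability one, $R_s$ is constant on the gap.*

*Then the identified set is defined by $L_t\le\pi_t\le U_t$ $(t=1,\ldots,T)$ and the inequalities (3.3). It contains both $(L_1^*,\ldots,L_T^*)$ and $(U_1^*,\ldots,U_T^*)$, so $\underline\pi_t=L_t^*$ and $\overline\pi_t=U_t^*$.*

Condition (a) is automatic when $T=2$. Condition (b) covers attrition with an unchanging reason, and it also allows units to return to the survey. Both conditions can be checked from the observed distribution. Given the probabilities, the recursion takes $O(T^2)$ operations.

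### 3.3. Explicit bounds with three time points

The Malawi survey has three time points, and in this case we need no condition on the gaps. Put
$$
\rho_{sg}=p_{sg}/p_{s,1-g},\qquad v_{sg}=e_{sg}-\rho_{sg}e_{s,1-g},
$$
so that $\mu_s(v_{sg})=0$. Let $\mathcal F_t$ consist of $\pm e_{t0}$, $\pm e_{t1}$ and the following weights, with $g,h\in\{0,1\}$:
$$
\begin{aligned}
\mathcal F_1:&\quad c_0e_{10}+c_1e_{11}-b\,v_{2h}-a\,v_{3g},\\
\mathcal F_2:&\quad a\,v_{1g}+c_0e_{20}+c_1e_{21}-b\,v_{3h},\\
\mathcal F_3:&\quad a\,v_{1g}+b\,v_{2h}-c_0e_{30}-c_1e_{31}.
\end{aligned}
$$
In $\mathcal F_2$, the coefficients range over $a,b\in\{0,1\}$ and $c_0,c_1\in\{-1,0,1\}$. In $\mathcal F_1$ and $\mathcal F_3$, they range over
$$
(a,b)\in\{(1,0),\ (0,1),\ (\rho_{2h},1),\ (1+\rho_{2h},1)\},\qquad c_0,c_1\in\{0,\ b,\ a+b\}.
$$

**Theorem 3.** *Let $T=3$. Every member of $\mathcal W_t$ is a positive multiple of a member of $\mathcal F_t$. Under Assumptions 1 and 2, the sharp bounds on $\pi_t$ are given by (3.2) with $\mathcal F_t$ in place of $\mathcal W_t$.*

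Each list has fewer than 150 weights, and each $H(w)$ is the mean of a maximum of at most four numbers. The bounds can therefore be estimated directly from sample frequencies.

### 3.4. The number of terms in the sharp bounds

We next ask whether (3.2) can be shortened. Consider a panel without deaths, with visits at $0,1,\ldots,T+1$ and Assumption 1 imposed at $1,\ldots,T$. Fix $q_1,\ldots,q_T\in(0,1)$, and let $\mathcal D$ be the set of observed distributions with $\mathrm{pr}(G_s=1)=q_s$ for all $s$. On $\mathcal D$, the set $\mathcal W_t$ is fixed and each term of (3.2) is linear in the record probabilities. Let $N(t,T)$ be the number of terms in $\underline\pi_t$.

**Theorem 4.** *In this setting, the following statements hold.*

*(i) For every $w\in\mathcal W_t$ with $\mu_t(w)\ne0$, there is a nonempty relatively open set of compatible distributions in $\mathcal D$ on which $w$ alone attains the corresponding bound in (3.2).*

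*(ii) Suppose that, at every compatible distribution in $\mathcal D$, $\underline\pi_t$ equals some member of a fixed finite list of rational functions of the record probabilities. Then the list has at least $N(t,T)$ members.*

*(iii) As $T\to\infty$, $\log_2N(T,T)=(1+o(1))T^2$, uniformly in $q_1,\ldots,q_T$.*

Part (iii) concerns formulas that must hold for all distributions. For a given sample of $n$ units, the bounds can still be computed by a linear program with at most $n(T+1)$ trajectory probabilities as unknowns.

**Corollary 1.** *In the setting of Theorem 4, each of the $2T-2$ bounds in (2.2) other than $L_1$ and $U_T$ is strictly improved on a nonempty relatively open set of compatible distributions. For $T\ge3$, there is a compatible distribution at which dropping Assumption 1 at any one time point $s<T$ strictly decreases the sharp lower bound on $\pi_T$.*

### 3.5. Testable conditions for Assumptions 1 and 2

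The testable condition of Jiang and Ding (2018) is $L_t\le U_t$. The complete conditions for general $T$ are as follows.

**Corollary 2.** *Fix any $t$. An observed distribution is compatible if and only if the expressions in (3.2) satisfy $\underline\pi_t\le\overline\pi_t$, and $H(w)\ge0$ for all $w\in\mathcal W_t$ with $\mu_t(w)=0$. When $T=3$, we may replace $\mathcal W_t$ by $\mathcal F_t$. Under condition (a) or (b) of Theorem 2, compatibility is equivalent to $L_s^*\le U_s$ for all $s$.*

**Example 2.** Let $T=3$, and let the records $(+,+,\mathsf m)$, $(-,-,-)$, $(\mathsf m,\mathsf m,\mathsf r)$, $(\mathsf m,\mathsf r,\mathsf m)$ and $(-,\mathsf r,\mathsf r)$ have masses $5,60,5,15$ and $15$ out of $100$. The intervals (2.2) are $\{1/16\}$, $[1/19,7/19]$ and $\{1/4\}$, so each time point passes the separate check.

Since $\pi_3=1/4$, no unit with record $(\mathsf m,\mathsf r,\mathsf m)$ is infected. The infected mass $20/16$ in group 0 at time 1 must then have record $(\mathsf m,\mathsf m,\mathsf r)$, which gives $\pi_2\ge1/4$. But group 1 at time 2 gives $\pi_2\le20/95<1/4$. The distribution is therefore incompatible.

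## 4. Confidence sets for the prevalences

The intervals in Theorem 3 of Jiang and Ding (2018) are asymptotic and require a unique optimal term in each bound. With many terms, it is useful to avoid this condition. We follow the known strategy of optimizing over a finite-sample confidence region (Li and Henry, 2022; Horowitz and Lee, 2023; Song et al., 2024), and apply it to the $2T$ unobserved group means.

Consider a sample of $n$ units, of which $n_{sg}$ have $G_s=g$. Assign to each unit a vector in the convex hull of its set $\mathcal Y(O)$, and let $\bar y_{sg}$ be the average of the $s$th coordinates over units with $G_s=g$. Let $\mathrm{kl}(x,z)$ be the Kullback–Leibler divergence from a Bernoulli$(x)$ to a Bernoulli$(z)$ distribution. Define $\widehat{\mathcal C}$ as the set of $z\in[0,1]^T$ for which some assignment satisfies
$$
n_{sg}\,\mathrm{kl}(\bar y_{sg},z_s)\le\log(4T/\alpha)\qquad\text{whenever }n_{sg}>0.\tag{4.1}
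$$

**Theorem 5.** *Suppose that the units are independent and identically distributed, that Assumptions 1 and 2 hold, and that $0<\alpha<1$. Then $\mathrm{pr}(\pi\in\widehat{\mathcal C})\ge1-\alpha$ for every $n$ and $T$. For a fixed distribution, there is $\Delta_n=O_p(n^{-1/2})$ such that every $z\in\widehat{\mathcal C}$ satisfies $\underline\pi_t-\Delta_n\le z_t\le\overline\pi_t+\Delta_n$ for all $t$.*

Because $\mathrm{kl}$ is jointly convex, the projections of $\widehat{\mathcal C}$ are simultaneous confidence intervals computable by convex programming. They may be conservative. Rejecting the assumptions when $\widehat{\mathcal C}$ is empty gives a test of level at most $\alpha$.

## 5. Numerical illustration

Consider the following artificial population with three visits and no deaths.

| Record | $(+,+,\mathsf m)$ | $(-,-,-)$ | $(\mathsf m,\mathsf m,\mathsf r)$ | $(\mathsf m,\mathsf r,\mathsf m)$ | $(-,\mathsf r,\mathsf r)$ |
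|---|---|---|---|---|---|
| Mass out of 100 | 8 | 46 | 8 | 12 | 26 |

The sharp bounds on $\pi_2$ depend on where Assumption 1 is imposed.

| Time points with Assumption 1 | Lower | Upper |
|---|---|---|
| None (Arpino, De Cao and Peracchi, 2014) | 0.0800 | 0.5400 |
| 2 (Jiang and Ding, 2018) | 0.0870 | 0.5000 |
| 1, 2 | 0.1000 | 0.5000 |
| 2, 3 | 0.0870 | 0.3750 |
| 1, 2, 3 | 0.1875 | 0.3750 |

The last interval is about 55% shorter than the second. Its endpoints come from the weights $v_{10}-e_{20}-v_{30}$ and $e_{21}-v_{30}$ in $\mathcal F_2$.

The endpoints can also be checked directly. Time 1 gives $\pi_1=0.1$, so the third and fourth records together contain an infected mass of $2$ at that time. Time 3 gives $\pi_3\le34/80$, so the fourth record contains an infected mass of at most $20\times34/80-8=0.5$. Hence
$$
\frac{2-0.5}{8}\le\pi_2\le\frac{8+0.5+26}{92}.
$$
The lower bound is attained when the infected masses over time in the last three records are $(1.5,1.5,8)$, $(0.5,0.5,0.5)$ and $(0,8.75,26)$. The upper bound is attained by $(1.5,3,8)$, $(0.5,0.5,0.5)$ and $(0,26,26)$.

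Adding time 3 raises the *lower* bound on $\pi_2$ from $0.1$ to $0.1875$. The recursion gives only $L_2^*=0.1$, so it need not be sharp when conditions (a) and (b) both fail.

## 6. Discussion

An analyst who already assumes partial missing at random at every wave can use (3.2) with no further assumption on the missing data mechanism. With discrete baseline covariates, the results apply within strata. Averaging the stratum bounds over the covariate distribution of the survivors preserves sharpness, because completions can be chosen separately in each stratum.

Linking the waves also means that a violation of Assumption 1 at one wave can invalidate the bounds at another. We therefore suggest checking Corollary 2 and varying the set of time points, as in Section 5. We have not reanalyzed the Malawi data, so the size of the gain in that study remains to be determined.

## Supplementary material

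### S1. Proof of Theorem 1

The two lemmas hold for any observed distribution, compatible or not. The first is the usual support function argument (Beresteanu, Molchanov and Molinari, 2011).

**Lemma S1.** *A vector $\pi$ is in the identified set if and only if $\sum_s\mu_s(w)\pi_s\le H(w)$ for all $w$. A number $z$ is the $t$th coordinate of a point in the identified set if and only if $\mu_t(w)z\le H(w)$ for all $w\in V_t$.*

*Proof.* As the completion varies, the vector with entries $E\{Y_s1(G_s=g)\}$ ranges over
$$
\mathcal K=\sum_o\mathrm{pr}(O=o)\,\mathrm{conv}\big\{(y_s1\{G_s(o)=g\})_{s,g}:y\in\mathcal Y(o)\big\}.
$$
This set is compact and convex, with support function $H$. By (2.1), $\pi$ is in the identified set exactly when $(p_{sg}\pi_s)_{s,g}\in\mathcal K$. This proves the first claim and the necessity in the second.

If $z$ is not attained, then $\mathcal K$ is disjoint from the affine space $\{(p_{sg}\pi_s)_{s,g}:\pi\in\mathbb R^T,\ \pi_t=z\}$. Strict separation gives a weight $w$ with $\sum_s\mu_s(w)\pi_s>H(w)$ whenever $\pi_t=z$. The other coordinates of $\pi$ are unrestricted, so $w\in V_t$ and $\mu_t(w)z>H(w)$. ∎

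Call a family $\mathcal P$ of paths *admissible* if it contains all one-point paths, contains the path $(s,G_s)$ along the gap of each record with positive probability, and is closed under taking consecutive subpaths. Define *$\mathcal P$-rigidity* as before, using only the excursions in $\mathcal P$.

**Lemma S2.** *Let $\mathcal P$ be admissible and let $V$ be a linear space of weights. Every $w\in V$ can be written as $\sum_rc_rw^r$, where $c_r\ge0$, each $w^r$ is $\mathcal P$-rigid in $V$, and $H(w)=\sum_rc_rH(w^r)$.*

*Proof.* For a path $\gamma$ on $\{i,\ldots,j\}$, put $f_{\gamma k}(u)=\sum_{s=k}^ju_{sg_s}$ for $i\le k\le j+1$, an empty sum being zero. For a record whose gap follows $\gamma$, the maximal score is
$$
\sum_su_{s,G_s}\underline Y_s+\max_kf_{\gamma k}(u).
$$
For each $\gamma\in\mathcal P$, choose a maximizer $k(\gamma)$ of $f_{\gamma k}(w)$, and let
$$
C=\{u\in V:f_{\gamma,k(\gamma)}(u)\ge f_{\gamma k}(u)\text{ for all }\gamma\in\mathcal P\text{ and all }k\}.
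$$
This polyhedral cone contains $w$, and $H$ is linear on it. The one-point paths fix a weak sign for every coordinate, so $C$ contains no line and is generated by its extreme rays.

Let $u$ span an extreme ray. Then the constraints that are tight at $u$, read as equations, have only multiples of $u$ as solutions in $V$. A nontrivial tight constraint says that two indices $k<k'$ both maximize $f_{\gamma\cdot}(u)$. The partial sums of $u$ along the subpath on $\{k,\ldots,k'-1\}$ are $f_{\gamma k}(u)-f_{\gamma l}(u)$ for $k<l\le k'$. They are nonnegative and the last is zero. The subpath is therefore an excursion of $u$ in $\mathcal P$, and the equation says that the sum along it vanishes. Hence $u$ is $\mathcal P$-rigid. ∎

We shall repeatedly use two immediate consequences of the definitions.

- **(F1)** The first entry of $w$ along an excursion is nonnegative, and the last is nonpositive.
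- **(F2)** If $w$ is rigid in $V$, $e_{sg}\in V$, and $(s,g)$ lies on no excursion, then $w$ is a multiple of $e_{sg}$. The same holds for $\mathcal P$-rigidity.

*Proof of Theorem 1.* A rigid weight is determined up to a multiple by its set of excursions, so $\mathcal W_t$ is finite. The space $V_t$ depends only on the ratios $p_{s0}/p_{s1}$ for $s\ne t$, and hence so does $\mathcal W_t$.

Apply the lemmas with $\mathcal P$ the family of all paths. Taking $V=\mathbb R^{2T}$ gives the identified set of $\pi$. Taking $V=V_t$ shows that a value $z$ of $\pi_t$ is attained if and only if
$$
\mu_t(w)z\le H(w)\qquad\text{for all }w\in\mathcal W_t.\tag{S.1}
$$
Under the assumptions, (S.1) has a solution, so the inequalities with $\mu_t(w)=0$ hold. The others define $[\underline\pi_t,\overline\pi_t]$.

The weights $\pm e_{tg}$ are rigid because all their other entries are one-point excursions. They give the terms of (2.2), which proves the inclusion. If $w\in\mathcal W_1$ and $\mu_1(w)<0$, then some $w_{1g}$ is negative. By (F1) and (F2), $w=-e_{1g}$, so $\underline\pi_1=L_1$. Likewise a positive entry at time $T$ lies on no excursion, so $\overline\pi_T=U_T$. ∎

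### S2. Proofs of Theorems 2 and 3 and Corollary 2

*Proof of Theorem 2.* Let $w=\sum_{g\in A}e_{sg}-\sum_{h\in B}e_{th}$. The maximal score is

- $\overline Y_s$ if $G_s\in A$ and $G_t\notin B$;
- $-\underline Y_t$ if $G_s\notin A$ and $G_t\in B$;
- $-\underline Y_t(1-\overline Y_s)$ if $G_s\in A$ and $G_t\in B$;
- zero otherwise.

Thus $H(w)=D_{st}(A,B)$, and (3.3) is a case of (3.1).

Let $\mathcal B$ be the set defined by (3.3) and $L_t\le\pi_t\le U_t$ for all $t$. By forward and backward induction, each $\pi\in\mathcal B$ satisfies $L^*\le\pi\le U^*$ coordinatewise. This proves the first assertion. By construction, $L^*$ and $U^*$ satisfy (3.3), with $L^*\ge L$ and $U^*\le U$. Hence $\mathcal B$ is nonempty if and only if $L^*\le U$, and in that case it contains both $L^*$ and $U^*$.

It remains to show that $\mathcal B$ is the identified set under (a) or (b). By the lemmas, it suffices to find an admissible $\mathcal P$ such that every $\mathcal P$-rigid weight in $\mathbb R^{2T}$ is a positive multiple of some $\pm e_{sg}$ or of a weight of the form above.

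Under (a), let $\mathcal P$ consist of the paths with at most two points, and let $w$ be $\mathcal P$-rigid. Choose $c>0$ and $s\in\{0,\ldots,T\}$ so that
$$
A=\{g:w_{sg}=c\},\qquad B=\{h:w_{s+1,h}=-c\}
$$
are not both empty. Here $A$ is empty if $s=0$, and $B$ is empty if $s=T$. By (F1), an excursion in $\mathcal P$ that meets either set of entries consists of one entry from each. Thus $u=\sum_{g\in A}e_{sg}-\sum_{h\in B}e_{s+1,h}$ sums to zero along all these excursions, and $w=cu$. If one of the sets is empty, (F2) shows that $w$ is a multiple of a coordinate vector.

Under (b), let $\mathcal P$ consist of the paths that stay in one group. The restriction of a $\mathcal P$-rigid $w$ to either group sums to zero along all excursions in $\mathcal P$. Hence $w$ is supported on one group $g$. Put $\Lambda_k=\sum_{s\le k}w_{sg}$ for $0\le k\le T$. Let $J$ be a maximal run of consecutive indices at which $\Lambda$ attains its maximum. Since $w\ne0$, $J$ is not all of $\{0,\ldots,T\}$.

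An excursion in group $g$ on $\{i,\ldots,j\}$ has $\Lambda_{i-1}=\Lambda_j\le\Lambda_k$ for $i\le k\le j$. Therefore $i-1$ and $j$ are both in $J$ or both outside it. It follows that the nonzero weight with entries $u_{kg}=1(k\in J)-1(k-1\in J)$, and zeros in the other group, sums to zero along all excursions in $\mathcal P$. So $w$ is a multiple of $u$. The multiple is positive because their signs agree at a boundary of $J$. Writing $J=\{s,\ldots,t-1\}$, we have $u=e_{sg}-e_{tg}$, where the first term is absent if $s=0$ and the second is absent if $t=T+1$. ∎

Case (b) parallels a known fact about interval data: selections of a random interval are characterized by inequalities on intervals alone (Beresteanu, Molchanov and Molinari, 2012).

*Proof of Theorem 3.* The space $V_t$ has dimension four, so a rigid weight has at least three excursions. Let $w$ be rigid in $V_t$ and not a multiple of $e_{t0}$ or $e_{t1}$. By (F2), both $(t,0)$ and $(t,1)$ lie on excursions.

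*The case $t=2$.* Write $w=av_{1g}+c_0e_{20}+c_1e_{21}-bv_{3h}$ with $a,b\ge0$. By (F1), an excursion can use only the value $a$ at time 1 and the value $-b$ at time 3. Hence
$$
c_0,c_1\in\{0,\ -a,\ b,\ b-a\}.
$$
In particular, $a$ and $b$ are not both zero. Suppose that they are positive and unequal. Then the four values are distinct, so each point at time 2 lies on exactly one excursion. No excursion avoids time 2, because the entries at times 1 and 3 are nonzero. There are thus only two excursions, a contradiction. After scaling, we therefore have $a,b\in\{0,1\}$ and $w\in\mathcal F_2$.

*The case $t=3$.* Write $w=av_{1g}+bv_{2h}-c_0e_{30}-c_1e_{31}$ with $a,b\ge0$, and put $\rho=\rho_{2h}$. By (F1), $c_0,c_1\ge0$ and
$$
c_0,c_1\in\{0,\ b,\ a+b,\ a-b\rho\}.
$$
Again $a$ and $b$ are not both zero. If one of them is zero, scaling the other to one gives $w\in\mathcal F_3$.

Otherwise scale $b$ to one, and suppose that $a\notin\{\rho,1+\rho\}$. The four values are then distinct, so each point at time 3 lies on exactly one excursion. An excursion avoiding time 3 would require $a=\rho$. There are thus only two excursions, a contradiction. Hence $a\in\{\rho,1+\rho\}$, so $a-b\rho\in\{0,b\}$ and $w\in\mathcal F_3$.

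*The case $t=1$.* Reversing the order and changing the signs of the entries along an excursion gives another sequence with nonnegative partial sums and total zero. The map $w_{sg}\mapsto-w_{4-s,g}$, together with the exchange of $p_{1g}$ and $p_{3g}$, therefore preserves rigidity. It reduces this case to $t=3$ and yields $\mathcal F_1$.

Finally, $\mathcal F_t\subset V_t$. By Lemma S1 and (S.1), the inequalities $\mu_t(w)z\le H(w)$ over $\mathcal W_t$, over $\mathcal F_t$ and over $V_t$ have the same solutions. ∎

*Proof of Corollary 2.* Compatibility is equivalent to the solvability of (S.1), which is the stated condition. The proof of Theorem 3 permits the replacement by $\mathcal F_t$. Under (a) or (b), the proof of Theorem 2 shows that the identified set equals $\mathcal B$ for any observed distribution, and that $\mathcal B$ is nonempty exactly when $L^*\le U$. ∎

### S3. Proofs of Theorem 4 and Corollary 1

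*Proof of (i).* Fix $w\in\mathcal W_t$ with $\mu_t(w)\ne0$. To each path on $\{i,\ldots,j\}$, associate the record with negative tests before $i$, positive tests after $j$, and $R_s=-g_s$ for $i\le s\le j$. Let $Q$ be a distribution whose support consists of all pairs of such a record and a trajectory maximizing its score under $w$.

For $y=0,1$, let $Q^y$ describe units that have test result $y$ at times $0$ and $T+1$ and are untested in between, with independent $G_s\sim\text{Bernoulli}(q_s^y)$. These units have empty gaps. Take
$$
q_s^y=q_s+\frac{2\varepsilon}{1-\varepsilon}\{q_sQ(Y_s=y)-Q(G_s=1,Y_s=y)\},
$$
which lies in $(0,1)$ for small $\varepsilon>0$, and put
$$
P^*=\varepsilon Q+\tfrac12(1-\varepsilon)(Q^0+Q^1).
$$
Then $P^*(G_s=1,Y_s=y)=q_sP^*(Y_s=y)$ for all $s$ and $y$. Thus $P^*$ satisfies both assumptions, and its observed distribution lies in $\mathcal D$.

Let $\pi^*$ be its prevalence vector. For $u\in V_t$, we have $\mu_t(u)\pi_t^*\le H(u)$, with equality exactly when every trajectory in the support maximizes its record's score under $u$. Equality holds for $u=w$.

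Suppose that equality holds for some $u\in V_t$. For each excursion of $w$, the support contains both infection at the start of that gap and no infection within it. Hence $u$ sums to zero along the excursion, and rigidity gives $u=\kappa w$. A one-point gap at a nonzero entry of $w$ rules out $\kappa<0$. Therefore
$$
\mu_t(u)\pi_t^*<H(u)\quad\text{for every }u\in V_t\text{ that is not a nonnegative multiple of }w.\tag{S.2}
$$

Since $\mathcal W_t$ is finite, the number $z=H(w)/\mu_t(w)$ satisfies all the other inequalities in (S.1) strictly throughout a neighborhood in $\mathcal D$. The distributions in this neighborhood are compatible, and $w$ alone attains the bound. ∎

*Proof of (ii).* By (i), the $N(t,T)$ terms are distinct affine functions on the affine hull of $\mathcal D$. Since $\mathcal D$ is convex, each equals $\underline\pi_t$ on a set with nonempty interior in that hull. A rational function either agrees with a given term wherever it is defined on the hull, or agrees with it only within a proper algebraic subset. Finitely many proper algebraic subsets cannot cover an open set. Each term therefore coincides with a member of the list, and distinct terms require distinct members. ∎

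*Proof of (iii).* There are $\sum_{k=1}^T(T-k+1)2^k<2^{T+2}$ paths. Since $\dim V_T=T+1$, a rigid weight is determined up to a multiple by $T$ of its excursions. Hence $N(T,T)\le2^{T(T+2)}$.

For the lower bound, let $d=T-2\ge1$ and index the coordinates of $\mathbb R^d$ by $2,\ldots,T-1$. We construct a rigid weight from each hyperplane $\{\xi:\lambda\cdot\xi=\theta\}$ that is affinely spanned by vertices of $\{0,1\}^d$.

Changing the sign of $(\lambda,\theta)$ if necessary, we may assume that $\theta$ exceeds the minimum of $\lambda\cdot\xi$ over the cube. Let $\xi^*$ be a minimizing vertex, and put
$$
a=-\sum_{s=2}^{T-1}\lambda_s(\xi_s^*-q_s)>0,\qquad c=\theta-\lambda\cdot\xi^*>0,
$$
$$
w=a\,v_{10}+\sum_{s=2}^{T-1}\sum_{g=0,1}\lambda_s(g-q_s)e_{sg}-c\,e_{T0}.\tag{S.3}
$$
Then $w\in V_T$ and $\mu_T(w)<0$. At each intermediate time, the smaller entry of $w$ is $\lambda_s(\xi_s^*-q_s)\le0$, and these entries sum to $-a$. Every path starting at $(1,0)$ therefore has nonnegative partial sums through time $T-1$. Consequently the following paths are excursions:

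1. the one-point path $(T,1)$;
2. the path with groups $(0,\xi,0)$ on $\{1,\ldots,T\}$, for each vertex $\xi$ in the hyperplane;
3. the path with groups $(0,\xi^*)$ on $\{1,\ldots,T-1\}$.

Suppose that $u\in V_T$ sums to zero along them. By the first, $u$ has the form (S.3) with some real coefficients $(a',\lambda',c')$. By the second, $\lambda'\cdot\xi$ is constant on the hyperplane, so $\lambda'=\kappa\lambda$. The third gives $a'=\kappa a$, and the second then gives $c'=\kappa c$. Thus $w$ is rigid. The hyperplane can be recovered from any positive multiple of $w$, so $N(T,T)$ is at least the number of spanned hyperplanes.

Counting these hyperplanes is closely related to counting threshold functions (Zuev, 1989). We use the theorem of Tikhomirov (2020): an $m\times m$ matrix of independent uniform signs is singular with probability $(1/2+o(1))^m$.

Let $\xi^1,\ldots,\xi^{d+1}$ be independent uniform vertices. They are affinely dependent exactly when the matrix with rows $(1,2\xi^r-\mathbf 1)$ is singular. Multiplying its rows by independent uniform signs gives a uniform sign matrix. The probability of affine dependence is therefore $\delta_d=2^{-d+o(d)}$.

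Let $K$ be the number of vertices in the affine span of $\xi^1,\ldots,\xi^d$ if these points are affinely independent, and let $K=2^d$ otherwise. Then $E(K)=2^d\delta_d$. By Markov's inequality, with probability at least $1/2$,
$$
K\le K_d:=2^{d+1}\delta_d=2^{o(d)}.
$$
For large $d$ we have $K_d<2^d$, so at least $2^{d^2-1}$ ordered $d$-tuples span a hyperplane with at most $K_d$ vertices. Each such hyperplane arises from at most $K_d^d$ tuples. Hence
$$
N(T,T)\ge2^{d^2-1}/K_d^d=2^{(1-o(1))T^2}.
$$
Neither estimate depends on $q_1,\ldots,q_T$. ∎

*Proof of Corollary 1.* The weights $v_{t-1,0}-e_{t0}$ for $t>1$, and $e_{t0}-v_{t+1,0}$ for $t<T$, are rigid in $V_t$. Indeed, their zero entries and their two-point excursion in group 0 determine them up to a multiple. They differ from the four weights that give (2.2), so Theorem 4(i) proves the first claim.

For the second claim, take (S.3) with $\lambda=(1,\ldots,1)$ and $\theta=1$, and the corresponding distribution $P^*$. This weight is nonzero at every time point. If Assumption 1 is dropped at $s<T$, Theorem 1 for the remaining time points expresses the sharp lower bound as $H(u)/\mu_T(u)$, where $u\in V_T$, $\mu_T(u)<0$ and $u_{s0}=u_{s1}=0$. By (S.2), this is smaller than $\pi_T^*=\underline\pi_T$. ∎

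### S4. Proof of Theorem 5

Put $c=\log(4T/\alpha)$. Fix $s$ and condition on the values of $G_s$ for all units. By (2.1), the true outcomes in group $g$ are independent Bernoulli$(\pi_s)$ variables. Theorem 1 of Hoeffding (1963), applied to each tail, shows that their mean $\bar Y_{sg}$ satisfies
$$
\mathrm{pr}\{n_{sg}\,\mathrm{kl}(\bar Y_{sg},\pi_s)>c\}\le2e^{-c}.
$$
The same bound holds unconditionally, with empty groups ignored. By a union bound over the $2T$ groups, the true trajectories and $z=\pi$ satisfy (4.1) with probability at least $1-4Te^{-c}=1-\alpha$.

For the second claim, let $w$ attain either bound on $\pi_t$ in (3.2), and let $\widehat H(w)$ be the sample mean of the maximal score. Take $z\in\widehat{\mathcal C}$ and an assignment satisfying (4.1). Then
$$
\sum_{s,g}w_{sg}\frac{n_{sg}}n\bar y_{sg}\le\widehat H(w).
$$
Pinsker's inequality, $\mathrm{kl}(x,z)\ge2(x-z)^2$, gives $(n_{sg}/n)|\bar y_{sg}-z_s|\le\{c/(2n)\}^{1/2}$. Since $w\in V_t$, it follows that
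$$
\mu_t(w)z_t\le H(w)+|\widehat H(w)-H(w)|+\sum_{s,g}|w_{sg}|\left\{\Big|\frac{n_{sg}}n-p_{sg}\Big|+\sqrt{\frac c{2n}}\right\}.
$$
The terms after $H(w)$ do not depend on $z$, and they are $O_p(n^{-1/2})$ by Chebyshev's inequality. Dividing by $\mu_t(w)$ and taking the largest of the $2T$ resulting errors gives $\Delta_n$. ∎

## References

Arpino, B., De Cao, E. and Peracchi, F. (2014). Using panel data for partial identification of human immunodeficiency virus prevalence when infection status is missing not at random. *J. Roy. Statist. Soc. Ser. A* **177**, 587–606.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* **92**, 1171–1176.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica* **79**, 1785–1821.

Beresteanu, A., Molchanov, I. and Molinari, F. (2012). Partial identification using random set theory. *J. Econometrics* **166**, 17–32.

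Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.* **119**, 1778–1793.

Harel, O. and Schafer, J. L. (2009). Partial and latent ignorability in missing-data problems. *Biometrika* **96**, 37–50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Horowitz, J. L. and Lee, S. (2023). Inference in a class of optimization problems: Confidence regions and finite sample bounds on errors in coverage probabilities. *J. Bus. Econom. Statist.* **41**. arXiv:1905.06491.

Jiang, Z. and Ding, P. (2018). Using missing types to improve partial identification with application to a study of HIV prevalence in Malawi. *Ann. Appl. Stat.* **12**, 1831–1852.

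Li, L. and Henry, M. (2022). Finite sample inference in incomplete models. arXiv:2204.00473.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer, New York.

Rubinstein, M., Agniel, D., Han, L., Horvitz-Lennon, M. and Normand, S.-L. (2024). Bounding causal effects with an unknown mixture of informative and non-informative missingness. arXiv:2411.16902.

Sachs, M. C., Jonzon, G., Sjölander, A. and Gabriel, E. E. (2023). A general method for deriving tight symbolic bounds on causal effects. *J. Comput. Graph. Statist.* **32**, 567–576.

Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. S. (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510.

Tabri, R. V. (2026). Sharp Fréchet–Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075.

Tikhomirov, K. (2020). Singularity of random Bernoulli matrices. *Ann. of Math.* **191**, 593–634.

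Zuev, Yu. A. (1989). Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.* **39**, 512–513.
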